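\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gsf}{\Gamma^{\mathrm{sf}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{abstract}
Certified model order reduction replaces a control system by a reduced-order
model (ROM) and bounds the output error with a \emph{simulation function (SF)}.
A recent data-driven scheme recommends making the ROM \emph{fully actuated},
however few inputs the original system has. This paper asks what that choice
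costs. We consider continuous-time linear systems of any order with $m$
unconstrained inputs, and ROMs $\dot{\hat x}=\hat A\hat x+\hat u$ of order $km$
with an isometric output map, $\|\hat u\|\le1$, $\|\hat A\|\le\Omega$, and no net
damping ($\tr\hat A=0$). As $k\to\infty$, the least error that a quadratic SF can
certify, over all such ROMs and systems, is $(\pi+o(1))\,k/(\Omega\log k)$. The
least error achievable by arbitrary causal interfaces is asymptotically
\emph{half} of this. If the ROM must have purely imaginary spectrum, the first
constant is still $\pi$, and the second lies between $\pi/2$ and $2\pi/3$. The
lower bounds are explicit for finite $k$ and extend to damped ROMs. They rest on
an exact inertia test, from which the original system disappears, and on a trace
inequality for possibly nonnormal matrices.
\end{abstract}

\title{The Price of Full Actuation in Certified Model Order Reduction}
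\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Formal controller synthesis is practical only in low dimension. For this reason,
specifications such as reach-while-avoid are often enforced on a reduced-order
model (ROM) and transferred to the original system by an \emph{interface map}. A
\emph{simulation function} (SF) bounds the distance between the two outputs, and
thereby says how much the specification must be tightened \cite{GP09,ZA18}.

Samari, Nejati, and Lavaei \cite{SNL25} construct all three objects from data. In
their scheme the designer chooses the order $\hat n$ of the ROM, a Hurwitz state
matrix $\hat A$, and an input matrix $\hat B$. Their main theorem leaves $\hat B$
free, and they recommend $\hat B=I$, since synthesis is easiest for a fully
actuated model. Nothing in the scheme ties $\hat n$ to the number $m$ of physical
inputs, so the ROM may have actuators that the original system lacks. Yet all
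five benchmarks of \cite{SNL25} have $\hat n\le m$. This raises the question of
\emph{how accurate a fully actuated ROM can be when $\hat n>m$}.

\textbf{Primary contribution.} Let $k=\hat n/m$. The error can be made small for
trivial reasons, by shrinking the ROM's output, speeding up time, or damping the
ROM until it hardly moves. We therefore take an isometric output map, impose
$\|\hat A\|\le\Omega$, and account for damping through $\tr\hat A$. We then
minimize the error per unit input over all ROMs of a given class and \emph{all}
linear systems with $m$ unconstrained inputs. As $k\to\infty$, the minimum is of
order $k/(\Omega\log k)$, with the constants in Table~\ref{tab}
(Theorem~\ref{thm:main}).

\begin{table}[h]
\caption{Least error per unit input, in units of $k/(\Omega\log k)$, as
$k\to\infty$.}\label{tab}
\begin{tabular}{lcc}
\toprule
ROMs with $\|\hat A\|\le\Omega$ and & Quadratic SF & Any causal interface\\
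\midrule
zero trace & $\pi$ & $\pi/2$\\
purely imaginary spectrum & $\pi$ & between $\pi/2$ and $2\pi/3$\\
\bottomrule
\end{tabular}
\end{table}

The price is thus unbounded but \emph{sublinear} in $k$. For imaginary spectrum,
the logarithmic saving in the certified error requires a nonnormal ROM:
skew-symmetric ones pay at least $(k-1)/\Omega$. Along the way, we characterize
exactly which errors a quadratic SF can certify for a \emph{given} ROM with some
$m$-input system (Theorem~\ref{thm:inertia}). We also prove lower bounds for
finite $k$ that allow damping (Theorems~\ref{thm:sf} and~\ref{thm:causal}). These
hold even when the model is known, so no data-driven scheme can evade them.

\textbf{Related literature.} Three lines of work are relevant. The first
constructs SFs, from models \cite{GP09,ZA18} or from data \cite{SNL25}, most
recently from noisy data for nonlinear systems \cite{SSJL25} and for disturbed
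discrete-time systems \cite{SSJL26}. Quadratic SFs are a form of the
invariant-ellipsoid bound on peak gains \cite{ANP96}. These works give upper
bounds for a given system. We are not aware of an earlier lower bound in terms of
$\hat n/m$, or of an earlier determination of the optimal order.

The second line studies control with few actuators, through control energy
\cite{PZB14,Ols15} or quadratic cost \cite{SR17}. Tr\'elat and Zuazua \cite{TZ26}
recently found the sharp small-time behavior of optimal actuators of each rank.
These results fix the state matrix and charge for control effort. They do not
apply here, where effort is free and the original system may have any number of
additional states. Nonnormality is known to help in the related task of
transmitting information through a network \cite{BRHZ19}.

The third line concerns Lyapunov equations. The link between the signature of
$AX+XA^\top$ and the number of inputs of a system with state matrix $A$ is known
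\cite{ZCJG14}. What Theorem~\ref{thm:inertia} adds is that no other system can do
better than the ROM's own dynamics with $m$ actuators. Ill-conditioning of
Lyapunov solutions is quantified through Zolotarev numbers, chiefly for normal
matrices \cite{BT17}, and through the Hermitian part for nonnormal ones
\cite{BES14}. Our Lemma~\ref{lem:trace} uses only the trace and the norm, and its
leading constant is optimal. Our construction borrows two classical devices:
Newman's rational functions \cite{New64} and Clark's unitary rank-one
perturbations \cite{Cla72}.

\textbf{Organization.} Section~\ref{sec:problem} states the problem.
Section~\ref{sec:main} proves the lower bounds and constructs ROMs that attain
them. Section~\ref{sec:bench} works out three examples, and
Section~\ref{sec:conc} concludes.

\section{Problem description}\label{sec:problem}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for
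the essential supremum of the norm of a signal, and $\log$ for the natural
logarithm. Matrices are real unless stated otherwise. For $Y\succ0$, let
$\cond Y=\lambda_{\max}(Y)/\lambda_{\min}(Y)$. The number of positive eigenvalues
of a symmetric matrix $M$ is $\nu_+(M)$. Recall that $\nu_+(M)\le m$ if and only
if $v^\top Mv\le0$ on a subspace of codimension at most $m$. Hence $\nu_+$ is
invariant under congruence and monotone with respect to $\preceq$.

\subsection{Original Systems and Reduced-Order Models}

\begin{definition}\label{def:sys}
An \emph{$m$-input system} and a \emph{fully actuated ROM} are described by
\[
\Sigma:\begin{cases}\dot x=Ax+Bu,\\ y=Cx,\end{cases}\qquad
\hat\Sigma:\begin{cases}\dot{\hat x}=\hat A\hat x+\hat u,\\
\hat y=\Theta\hat x,\end{cases}
\]
where $x\in\R^n$, $u\in\R^m$, $\hat x,\hat u\in\R^{\hat n}$, the outputs $y$ and
$\hat y$ have equal dimension, and $\Theta^\top\Theta=I$. We put $k=\hat n/m$ and
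call $a=-\tr\hat A/\hat n$ the \emph{mean damping} of the ROM.
\end{definition}

The setting of \cite{SNL25} is $C=I$. Our constructions have $C=I$, and our lower
bounds allow any $C$.

\begin{remark}
An injective output matrix can always be made isometric by a change of ROM
coordinates. If the ROM's input matrix is then square with least singular value
$\beta>0$, the ROM can imitate the input matrix $\beta I$. Our lower bounds on
the error therefore apply to it after multiplication by $\beta$.
\end{remark}

\subsection{Simulation Functions}

\begin{definition}\label{def:sf}
A quadratic form $\mathcal V(x,\hat x)$ is a \emph{quadratic SF} from
$\hat\Sigma$ to $\Sigma$ if there exist $\alpha,\kappa,\rho>0$ such that
$\alpha\|y-\hat y\|^2\le\mathcal V(x,\hat x)$ for all $x,\hat x$, and for all
$x,\hat x,\hat u$ there is a $u$ with
\begin{equation}\label{eq:diss}
\partial_x\mathcal V\,(Ax+Bu)+\partial_{\hat x}\mathcal V\,(\hat A\hat x+\hat u)
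\le-\kappa\mathcal V+\rho\|\hat u\|^2 .
\end{equation}
Its \emph{gain} is $\gamma=\sqrt{\rho/(\alpha\kappa)}$.
\end{definition}

Integrating \eqref{eq:diss} from zero initial states gives
$\|y-\hat y\|_\infty\le\gamma\|\hat u\|_\infty$. (The square root is missing in
\cite{SNL25} and appears in \cite[Theorem~1]{SSJL25}.) To separate the limits of
this certificate from those of the dynamics, we also allow interfaces that are
nonlinear, time-varying, and have memory.

\begin{definition}\label{def:causal}
A \emph{causal interface} assigns a locally integrable $u$ to each measurable
$\hat u$ with $\|\hat u\|_\infty\le1$, so that $u|_{[0,t]}$ depends only on
$\hat u|_{[0,t]}$ for every $t$ (signals are identified almost everywhere). It
\emph{achieves error $\gamma$} if $\|y-\hat y\|_\infty\le\gamma$ for every such
$\hat u$ when $x(0)=0$ and $\hat x(0)=0$.
\end{definition}

Let $\Gsf_m(\hat A)$ be the infimum of the gains of quadratic SFs, and let
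$\Gamma_m(\hat A)$ be the infimum of the errors achieved by causal interfaces.
Both infima run over all $m$-input systems, of all orders, and all $\Theta$.
Replacing $x(t),\hat x(t)$ by $x(ct)/c,\hat x(ct)/c$ shows that
\begin{equation}\label{eq:scale}
\Gsf_m(c\hat A)=\Gsf_m(\hat A)/c,\qquad
\Gamma_m(c\hat A)=\Gamma_m(\hat A)/c\qquad(c>0).
\end{equation}
For $\Omega>0$, we consider the classes
\begin{align*}
\mathcal C_{\rm tr}&=\{\hat A\in\R^{\hat n\times\hat n}:
\|\hat A\|\le\Omega,\ \tr\hat A=0\},\\
\mathcal C_{\rm im}&=\{\hat A\in\mathcal C_{\rm tr}:
\text{all eigenvalues of $\hat A$ lie in }\ii\R\}.
\end{align*}
The second class is the natural one for reachability. A fully actuated ROM can be
steered between any two states with $\|\hat u\|_\infty\le1$ exactly when its
spectrum is imaginary \cite[Section~3.6]{Son98}.

\begin{problem}\label{prob}
For $\hat n>m$, bound $\Gsf_m(\hat A)$ and $\Gamma_m(\hat A)$ from below, and
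determine how their infima over $\mathcal C_{\rm tr}$ and $\mathcal C_{\rm im}$
grow with $k$.
\end{problem}

\section{Limits and design of fully actuated ROMs}\label{sec:main}

\subsection{Eliminating the original system}
We first show that the search over all systems reduces to a condition on the ROM
alone.

\begin{theorem}\label{thm:inertia}
For $\hat A\in\R^{\hat n\times\hat n}$ and $\gamma>0$, the following are
equivalent.
\begin{enumerate}
\item[(i)] For some $m$-input system and some $\Theta$, there is a quadratic SF
with gain at most $\gamma$.
\item[(ii)] There exist $\kappa>0$ and $0\prec X\preceq\gamma^2I$ such that
\begin{equation}\label{eq:M}
\nu_+(M)\le m,\qquad M:=\hat AX+X\hat A^\top+\kappa X+\kappa^{-1}I .
\end{equation}
\item[(iii)] For every $n\ge\hat n$, statement {\rm(i)} holds with a system of
order $n$ satisfying $C=I$ and $A\Theta=\Theta\hat A$, an SF
$(x-\Theta\hat x)^\top P(x-\Theta\hat x)$, and a linear interface
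$u=F(x-\Theta\hat x)$.
\end{enumerate}
In particular, $\Gamma_m(\hat A)\le\Gsf_m(\hat A)$, and both vanish if
$\hat n\le m$.
\end{theorem}

\begin{proof}
Assume (i), and scale $\mathcal V$ so that $\rho=\kappa$ and
$\alpha\ge\gamma^{-2}$. We evaluate both SF conditions at $x=0$. Writing
$\mathcal V(0,\hat x)=\hat x^\top\hat P\hat x$, the first gives
$\hat P\succeq\gamma^{-2}I$. The equation $\partial_x\mathcal V(0,\hat x)B=0$
defines a subspace of codimension at most $m$, on which $u$ drops out of
\eqref{eq:diss}. There the choice $\hat u=\hat P\hat x/\kappa$ gives
\[
\hat x^\top(\hat P\hat A+\hat A^\top\hat P+\kappa\hat P+\kappa^{-1}\hat P^2)
\hat x\le0 .
\]
Congruence by $X=\hat P^{-1}$ yields (ii).

Assume (ii), and choose $B_0\in\R^{\hat n\times m}$ with $M\preceq B_0B_0^\top$.
Put
\[
\Theta=\begin{bmatrix}I\\0\end{bmatrix},\quad
A=\begin{bmatrix}\hat A&0\\0&-\kappa I\end{bmatrix},\quad
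B=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
P=\begin{bmatrix}X^{-1}&0\\0&\gamma^{-2}I\end{bmatrix},
\]
and $F=-\frac12B^\top P$. With $x-\Theta\hat x=(e_1,e_2)$ and $v=X^{-1}e_1$, we
have $\dot e_2=-\kappa e_2$ and
\begin{align*}
\tfrac{d}{dt}\,e_1^\top X^{-1}e_1
&=v^\top(\hat AX+X\hat A^\top-B_0B_0^\top)v-2v^\top\hat u\\
&\le-\kappa v^\top Xv-\kappa^{-1}\|v\|^2-2v^\top\hat u
\le-\kappa e_1^\top X^{-1}e_1+\kappa\|\hat u\|^2 .
\end{align*}
This proves (iii) with $\rho=\kappa$ and $\alpha=\gamma^{-2}$. Finally, (iii)
trivially implies (i).
\end{proof}

\begin{remark}\label{rem:nonlinear}
The implication {\rm(i)}$\Rightarrow${\rm(ii)} uses the original system only at
$x=0$, and the resulting inequalities are homogeneous in $(\hat x,\hat u)$. It
therefore also holds for quadratic SFs of nonlinear systems
$\dot x=f(x)+g(x)u$, $y=h(x)$ with $m$ inputs, $f(0)=0$, and $h(0)=0$. It is
enough that the SF conditions hold near the origin. The same is then true of
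Theorem~\ref{thm:sf} below.
\end{remark}

\subsection{Lower bounds}
Both lower bounds come from the next lemma. It limits the rate of volume
expansion that $m$ inputs can offset with a Lyapunov function of given condition
number.

\begin{lemma}\label{lem:trace}
If $Y\succ0$ and $\nu_+(SY+YS^\top)\le m$, then
\[
\pi\tr S\le m\|S\|\big(2+\log(4\cond Y)\big).
\]
\end{lemma}

\begin{proof}
For $t>0$, let $D_t=(Y^2+t^2I)^{-1/2}$ and $Z_t=D_t(SY+YS^\top)D_t$. Since
$\int_0^\infty YD_t^2\,dt=\frac\pi2I$ and $\nu_+(Z_t)\le m$, we have
\[
\pi\tr S=\int_0^\infty\tr Z_t\,dt\le m\int_0^\infty\|Z_t\|\,dt .
\]
A unit vector $v$ satisfies
$|v^\top Z_tv|\le2\|S\|\,\|D_tv\|\,\|YD_tv\|$ and
$t^2\|D_tv\|^2+\|YD_tv\|^2=1$. Hence $\|Z_t\|\le\|S\|/t$. Let $y_-$ and $y_+$ be
the least and greatest eigenvalues of $Y$. We also have
$\|D_t\|\le\min\{1/y_-,1/t\}$ and $\|YD_t\|\le\min\{1,y_+/t\}$, so
\[
\|Z_t\|\le\|S\|\min\{2/y_-,\ 1/t,\ 2y_+/t^2\}.
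\]
Use these three bounds on $(0,y_-/2)$, $(y_-/2,2y_+)$, and $(2y_+,\infty)$,
respectively. They contribute $\|S\|$ times $1$, $\log(4y_+/y_-)$, and $1$.
\end{proof}

\begin{theorem}\label{thm:sf}
Let $\hat n>m$, let the mean damping satisfy $a\ge0$, and let
$\|\hat A+aI\|\le\Omega$. Then
\[
\frac1{\Gsf_m(\hat A)}\le a+\frac{\Omega}{\chi(k)},\qquad
\chi(k):=\max\Big\{1,\ \frac{\pi k}{\log k+8}-1\Big\}.
\]
\end{theorem}

\begin{proof}
Let $(X,\kappa,\gamma)$ satisfy Theorem~\ref{thm:inertia}(ii).

\emph{Step 1: removing the damping.} We may assume $c:=1-a\gamma>0$. Since
$\kappa X+\kappa^{-1}I\succeq2X^{1/2}\succeq2X/\gamma$, we have
\[
(\hat A+aI)X+X(\hat A+aI)^\top+c(\kappa X+\kappa^{-1}I)\preceq M .
\]
Thus $(X/c^2,c\kappa,\gamma/c)$ satisfies (ii) for $\hat A+aI$, and
$c/\gamma=1/\gamma-a$. By \eqref{eq:scale}, it remains to prove
$\gamma\ge\chi(k)$ when $\tr\hat A=0$ and $\|\hat A\|\le1$.

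\emph{Step 2: crude bounds.} Let $x_1\ge\dots\ge x_{\hat n}$ be the eigenvalues
of $X$, and let $j\le\hat n-m$. The span of the eigenvectors for
$x_j,\dots,x_{j+m}$ contains a unit vector $v$ with $v^\top Mv\le0$. With
$s=v^\top Xv\ge x_{j+m}$, this gives
\[
\kappa s+\kappa^{-1}\le2\|Xv\|\le2\sqrt{x_js}.
\]
It follows that $x_j\ge1$ and $\kappa^2x_{j+m}\le4x_j$. Taking $j=1$ shows
$\gamma\ge1$. If $k>2$, taking also $j=m+1$ shows $\kappa\le2\gamma$.

\emph{Step 3: applying Lemma~\ref{lem:trace}.} Suppose that $b,\delta>0$ satisfy
\begin{equation}\label{eq:bd}
2bx+\delta\le\kappa x+\kappa^{-1}\quad\text{for $x=0$ and $x=\gamma^2$},
\end{equation}
and hence for all $x\in[0,\gamma^2]$. Put $S=\hat A+bI$ and
$Y=X+\frac{\delta}{2(1+b)}I$. Then
$SY+YS^\top\preceq\hat AX+X\hat A^\top+2bX+\delta I\preceq M$, and the lemma
gives
\begin{equation}\label{eq:budget}
\pi kb\le(1+b)\Big(2+\log\big(4+8(1+b)\gamma^2/\delta\big)\Big).
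\end{equation}

\emph{Step 4: conclusion.} Let $\ell=\log k+8$, and suppose that
$\gamma<\chi(k)$. Then $\chi(k)>1$ by Step~2. Since (ii) persists when $\gamma$
increases, we may take $\gamma=\pi k/\ell-1>1$. In particular, $k>5$.

If $\kappa\gamma\le\ell/2$, then $b=(1-1/\ell)/\gamma$ and $\delta=2\gamma/\ell$
satisfy \eqref{eq:bd}. Here $8(1+b)\gamma^2/\delta\le4\ell(1+\gamma)=4\pi k$.
Multiplying \eqref{eq:budget} by $\gamma/(1+\gamma)$ gives
\[
\ell-1\le2+\log(4+4\pi k)<\log k+5,
\]
a contradiction.

If $\kappa\gamma>\ell/2$, then $b=\ell/(4\gamma)$ and $\delta=1/(2\gamma)$
satisfy \eqref{eq:bd}, because $\kappa\le2\gamma$. The argument of the logarithm
in \eqref{eq:budget} is now
\[
4+16\gamma^3+4\ell\gamma^2\le2\ell(1+\gamma)^3=2\pi^3k^3/\ell^2\le k^3 .
\]
Since $1/b<4\pi k/\ell^2$, inequality \eqref{eq:budget} implies
\[
1\le\frac{2+3\log k}{\pi k}+\frac{4(2+3\log k)}{(\log k+8)^2}.
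\]
Both terms are less than $1/2$ for $k>5$, which is again a contradiction.
\end{proof}

A general causal interface comes with no quadratic form. We extract one by
driving the interface with random signs and keeping the part of the response that
is linear in them, the standard Rademacher projection.

\begin{theorem}\label{thm:causal}
Let $\|\hat A\|\le\Omega$, with mean damping $a$. Suppose that a causal interface
for some $m$-input linear system achieves error $\gamma$, where
$\gamma\ge1/\Omega$. Then, for every $\tau\in(0,1/6]$,
\[
\pi k\,(\ee^{-6\tau}-a\gamma)\le
(1+\Omega\gamma)\big(2\log(1+\Omega\gamma)+3\log(1/\tau)+6\big).
\]
\end{theorem}

\begin{proof}
Rescale time so that $\Omega=1$. Put $b=\ee^{-6\tau}/\gamma\le1$,
$S=\hat A+bI$, and $w=\Theta^\top Cx$. Then $\|S\|\le1+b\le2$, and the interface
keeps $\|\hat x-w\|\le\gamma$. Consider the auxiliary linear system
\begin{equation}\label{eq:aux}
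\dot x=Ax+Bu,\qquad\dot z=Sz-bw,\qquad e=z-w .
\end{equation}
Let $J_H(\xi)$ be the infimum of $\int_0^H\|e\|^2dt$ over integrable $u$, for the
initial state $(x,z)=(0,\xi)$. The first two steps prove that
\begin{equation}\label{eq:J}
J_H(\xi)\le(\gamma+\tau)^2/\tau^3\qquad\text{for all $H>0$ and $\|\xi\|=1$}.
\end{equation}

\emph{Step 1: tracking a train of jumps.} Fix signs
$\sigma_0,\dots,\sigma_{N-1}$, and start $x,\hat x,z$ at zero. Let $z$ jump by
$\sigma_j\tau^2\xi$ at time $j\tau$ for $j<N$, and follow \eqref{eq:aux}
otherwise. Write $d=z-\hat x$, and let $d_j$ be its right limit at $j\tau$. For
all $j\ge0$, drive the ROM by
\[
\hat u(j\tau+s)=\tau^{-1}\ee^{Ss}d_j,\qquad0\le s<\tau,
\]
and let the interface supply $u$.

We show by induction that $\|d_j\|\le\tau\ee^{-2\tau}$, which holds for $j=0$. If
it holds up to $j$, then $\|\hat u\|\le1$ on $[0,(j+1)\tau)$. By causality, $u$
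is defined and $\|\hat x-w\|\le\gamma$ on that interval. Between jumps,
$\dot d=Sd+b(\hat x-w)-\hat u$, so
\[
d(j\tau+s)=(1-s/\tau)\ee^{Ss}d_j
+b\int_0^s\ee^{S(s-t)}(\hat x-w)(j\tau+t)\,dt .
\]
Hence $\|d(j\tau+s)\|\le\tau-s+s\ee^{-4\tau}$. It follows that
$\|d_{j+1}\|\le\tau\ee^{-4\tau}+\tau^2\le\tau\ee^{-2\tau}$, because
$\ee^{-4\tau}(\ee^{2\tau}-1)\ge2\tau\ee^{-2/3}\ge\tau$. This completes the
induction and shows that $\|e\|\le\gamma+\tau$ at all times.

\emph{Step 2: averaging.} Let the signs be independent and uniform, and put
$(x_j,z_j,u_j,e_j)=\mathbb E[\sigma_j(x,z,u,e)]$ for $j<N$. By causality, these
signals vanish before $j\tau$. Since $\mathbb E[\sigma_j\sigma_l]=0$ for
$l\ne j$, the only jump of $z_j$ is $\tau^2\xi$, at time $j\tau$. By linearity,
the signals solve \eqref{eq:aux} from the state $(0,\tau^2\xi)$ at that time.
Bessel's inequality gives $\sum_j\|e_j(t)\|^2\le(\gamma+\tau)^2$, and therefore
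\[
N\tau^4J_H(\xi)\le\sum_{j<N}\int_{j\tau}^{j\tau+H}\|e_j\|^2dt
\le(N\tau+H)(\gamma+\tau)^2 .
\]
Letting $N\to\infty$ proves \eqref{eq:J}.

\emph{Step 3: a Riccati equation.} Put $R=(1+\gamma)^2/\tau^3$ and
$H=2\hat nR$. For $\varrho>0$, let $\Pi(t)$ be the matrix of the optimal cost
$\min_u\int_0^t(\|e\|^2+\varrho\|u\|^2)$ for \eqref{eq:aux}, and let
$\hat\Pi(t)$ be its $z$-block. Then $\hat\Pi$ is nondecreasing and
$\hat\Pi(0)=0$. As $\varrho\downarrow0$, the value $\xi^\top\hat\Pi(H)\xi$
decreases to $J_H(\xi)$, since $L^2$ is dense in $L^1$. By \eqref{eq:J}, we can
fix $\varrho$ with $\hat\Pi(H)\preceq RI$. At some $t\in[0,H]$ we then have
$\tr\hat\Pi'(t)\le\frac12$, and hence $\hat\Pi'(t)\preceq\frac12I$.

The state matrix of \eqref{eq:aux} maps $(0,z)$ to $(0,Sz)$. The $z$-block of the
Riccati differential equation for $\Pi$ therefore reads
\[
\hat\Pi'=S^\top\hat\Pi+\hat\Pi S+I-\varrho^{-1}\Pi_{zx}BB^\top\Pi_{xz}.
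\]
Consequently, $Y=\hat\Pi(t)+\frac18I$ satisfies
$S^\top Y+YS\preceq\varrho^{-1}\Pi_{zx}BB^\top\Pi_{xz}$. The right-hand side has
rank at most $m$, and $\cond Y\le9R$. Lemma~\ref{lem:trace}, applied to $S^\top$,
gives
\[
\pi k(b-a)\le(1+b)\big(2+\log(36R)\big).
\]
Multiply by $\gamma$, and use $b\gamma\le1$ and $2+\log36<6$.
\end{proof}

\subsection{Matching constructions}
The ROMs that attain these bounds are built around a small single-input
subsystem. After a feedback of norm one, it amplifies almost the whole band
$[-1,1]$ by about $\ee^{\Lambda}$. Nevertheless, it can be stabilized with a
transient of only about $\ee^{\Lambda/2}$. In this subsection, implied constants
may depend on $\varepsilon$.

\begin{lemma}\label{lem:amp}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $\Lambda$, there exist an
orthogonal matrix $U$ of order $O(\Lambda)$, a unit vector $p$, a vector $f$, and
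a real rational function $\theta$ with the following properties. Here
$q=U^\top p$, and the subscript $+$ denotes the component in the spectral
subspace of $U$ for the open right half-plane.
\begin{enumerate}
\item[(a)] $q^\top(sI-U)^{-1}p=-1/(1-\theta(s))$, and
$|\theta(\ii\omega)|\le\ee^{-(1-\varepsilon)\Lambda}$ for
$|\omega|\le1-\varepsilon$.
\item[(b)] $\tr U_+\ge(1-\varepsilon)\Lambda/\pi$.
\item[(c)] For $t\ge0$, both $\ee^{(U+pf^\top)t}$ and
$\ee^{(U_++p_+f_+^\top)t}$ have norm at most
$\Phi(t):=\Lambda^4\ee^{\Lambda/2-t/\Lambda^3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L$ be a large constant depending only on $\varepsilon$. Put
$h=\pi^2/(4\Lambda)$, $J=\lfloor L/h\rfloor$, $\zeta_j=\tanh(jh)$, and
\[
\theta(s)=\prod_{|j|\le J}\frac{s-\ii\zeta_j}{1+\ii\zeta_js}.
\]
This is a real Blaschke product with $\theta(0)=0$. The addition formula for
$\tanh$ gives
\begin{equation}\label{eq:tanh}
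\theta(\ii\tanh\xi)=\prod_{|j|\le J}\ii\tanh(\xi-jh).
\end{equation}
We use the function $\psi(x)=-\log|\tanh x|$. It is even, decreases on
$(0,\infty)$, and satisfies $\int_0^\infty\psi=\pi^2/8$.

\emph{Proof of {\rm(a)}.} On the unit circle, the derivative of $\arg\theta$ with
respect to arc length is
\[
\frac{s\theta'(s)}{\theta(s)}=\sum_j\frac{1-\zeta_j^2}{|s-\ii\zeta_j|^2}\in(0,K],
\qquad K:=(2J+1)\ee^{2L}=O(\Lambda).
\]
Thus $\theta=1$ has $2J+1$ simple roots $\lambda_l$, all on the circle, and
$\mu_l:=1/(\lambda_l\theta'(\lambda_l))\ge1/K$. Since
$\theta(\pm\ii)\in\{\ii,-\ii\}$, each root is at arc distance at least $\pi/(2K)$
from $\pm\ii$. Hence $|\re\lambda_l|\ge1/K$. As $\theta(\infty)=\infty$, partial
fractions give
\[
-\frac1{1-\theta(s)}=\sum_l\frac{\mu_l\lambda_l}{s-\lambda_l},
\]
and setting $s=0$ shows that $\sum_l\mu_l=1$. Let $U=\diag(\lambda_l)$ and
$p=(\sqrt{\mu_l})_l$. The roots and weights are symmetric under conjugation, so a
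unitary change of basis makes $U$ and $p$ real. This proves the identity in (a).

For $|\omega|\le1-\varepsilon$, write $\omega=\tanh\xi$. If $L$ and then
$\Lambda$ are large, \eqref{eq:tanh} gives
\[
-\log|\theta(\ii\omega)|=\sum_j\psi(\xi-jh)
\ge\frac2h\int_h^{L/2}\psi\ge(1-\varepsilon)\Lambda .
\]

\emph{Proof of {\rm(b)}.} Parametrize the right half of the circle by
\[
\lambda(x)=\ii\tanh(x-\ii\pi/4)=\sech2x+\ii\tanh2x,\qquad x\in\R .
\]
By \eqref{eq:tanh}, $\theta(\lambda(x))=\prod_j\lambda(x-jh)$. Its argument
$\varphi(x)$ therefore satisfies
\begin{equation}\label{eq:phase}
\varphi'(x)=\sum_{|j|\le J}2\sech(2(x-jh))\le2+\pi/h .
\end{equation}
The eigenvalues of $U_+$ are the points $\lambda(x_l)$ with
$\varphi(x_l)\in2\pi\mathbb Z$. As $h\to0$, the function $h\varphi'(x)$ tends
uniformly to $\int_{-L}^L2\sech(2(x-t))\,dt$. For large $L$, this limit exceeds
$(1-\varepsilon/2)\pi$ on $[-L/2,L/2]$. For small $h$, every subinterval of
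length $2h/(1-\varepsilon/2)$ then contains some $x_l$. So, for large $L$ and
$\Lambda$,
\[
\tr U_+=\sum_l\sech2x_l
\ge\frac{1-\varepsilon/2}{2h}\Big(\int_{-L/2}^{L/2}\sech2x\,dx-o(1)\Big)
\ge(1-\varepsilon)\frac{\pi}{4h}.
\]
This is (b), since $\pi/(4h)=\Lambda/\pi$.

\emph{Proof of {\rm(c)}.} Let $W\succ0$ solve $U_+W+WU_+^\top=p_+p_+^\top$. In
the eigenbasis, $W_{jl}=\sqrt{\mu_j\mu_l}/(\lambda_j+\bar\lambda_l)$, so
$\|W\|\le\tr W\le K$. Cauchy's determinant formula gives
\[
(W^{-1})_{jj}=\frac{2\re\lambda_j}{\mu_j}
\prod_{l\ne j}\Big|\frac{\lambda_j+\bar\lambda_l}{\lambda_j-\lambda_l}\Big|^2
=\frac{2\re\lambda_j}{\mu_j}\exp\Big(2\sum_{l\ne j}\psi(x_j-x_l)\Big).
\]
The second equality uses $\tan(\frac12\arg\lambda(x))=\tanh x$. By
\eqref{eq:phase}, the points $x_l$ are at least $h'=2\pi/(2+\pi/h)$ apart. The
last sum is thus at most $\pi^2/(4h')=\Lambda/2+\pi/4$, and
\begin{equation}\label{eq:W}
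\|W^{-1}\|\le\tr W^{-1}\le\varpi:=10K^2\ee^\Lambda .
\end{equation}

Let $f=f_+=-W^{-1}p_+$. Let $z=(z_+,z_-)$ solve $\dot z=Uz+pv$ with $v=f^\top z$
and $\|z(0)\|=1$. The equation for $W$ gives
\[
\tfrac d{dt}\,z_+^\top W^{-1}z_+=-v^2,\qquad
\tfrac d{dt}\,W^{-1}z_+=-U_+^\top W^{-1}z_+ .
\]
Recall that $U$ is normal and $|\re\lambda_l|\ge1/K$. The first identity yields
$\|z_+\|\le\sqrt{K\varpi}$ and $\int_0^\infty v^2\le\varpi$, and hence
$\|z_-\|\le1+\sqrt{K\varpi}$. The second yields $|v|\le\varpi\ee^{-t/K}$ and
$\|z_+\|\le K\varpi\ee^{-t/K}$, and hence $\|z_-\|\le(1+\varpi t)\ee^{-t/K}$.
Altogether,
\[
\|z(t)\|\le O(\Lambda^3)\min\{\ee^{\Lambda/2},\ \ee^{\Lambda-t/(2K)}\}.
\]
The geometric mean of the two terms, with weights $1-1/\Lambda$ and $1/\Lambda$,
gives $\|z(t)\|\le\Phi(t)$ for large $\Lambda$. Since $z_+$ evolves autonomously,
both claims of (c) follow.
\end{proof}

We can now state the main result, which addresses Problem~\ref{prob}.

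\begin{theorem}\label{thm:main}
As $k=\hat n/m\to\infty$, uniformly in $m\ge1$ and $\Omega>0$,
\begin{align}
\inf_{\hat A\in\mathcal C}\Gsf_m(\hat A)
&=\big(\pi+o(1)\big)\frac{k}{\Omega\log k}
\quad\text{for }\mathcal C\in\{\mathcal C_{\rm tr},\mathcal C_{\rm im}\},
\label{eq:main1}\\
\inf_{\hat A\in\mathcal C_{\rm tr}}\Gamma_m(\hat A)
&=\Big(\frac\pi2+o(1)\Big)\frac{k}{\Omega\log k},\label{eq:main2}\\
\inf_{\hat A\in\mathcal C_{\rm im}}\Gamma_m(\hat A)
&\le\Big(\frac{2\pi}3+o(1)\Big)\frac{k}{\Omega\log k}.\label{eq:main3}
\end{align}
All upper bounds are realized with $C=I$, $A\Theta=\Theta\hat A$, and a linear
interface $u=F(x-\Theta\hat x)$.
\end{theorem}

\begin{proof}
By \eqref{eq:scale}, we take $\Omega=1$. Theorem~\ref{thm:sf} gives the lower
bound in \eqref{eq:main1}. For an achieved error $\gamma\in[1,k]$,
Theorem~\ref{thm:causal} gives
$\pi k\ee^{-6\tau}\le(1+\gamma)(2\log k+O_\tau(1))$. An interface that achieves a
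smaller error also achieves error $1$, and $\tau$ is arbitrary. The lower bound
in \eqref{eq:main2} follows.

For the upper bounds, fix $\varepsilon\in(0,1/10)$ and let $k$ be large. We let
$\varepsilon\to0$ at the end of each construction. We use the objects of
Lemma~\ref{lem:amp} and write $E=2\Lambda^7\ee^{\Lambda/2}$. For
$0\le b\le\Lambda^{-3}$,
\begin{equation}\label{eq:E}
\int_0^\infty\ee^{bt/2}\Phi\,dt\le E,\qquad
\int_0^\infty\ee^{bt}\Phi^2\,dt\le E^2 .
\end{equation}

\emph{Step 1: the upper bound in \eqref{eq:main2}.} Take
$\Lambda=2(1-\varepsilon)\log k$. Let $n_+$ be the order of $U_+$, and put
$b=\tr U_+/(k-n_+)$, which tends to zero. Let $A=\hat A$ be the direct sum of $m$
copies of $U_+$ and the matrix $-bI$ of order $\hat n-mn_+$. Then
$\hat A\in\mathcal C_{\rm tr}$. Put $\Theta=I$, and give each copy of $U_+$ the
actuator $p_+$ and the feedback $f_+^\top$. The error $e=x-\hat x$ obeys
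$\dot e=(A+BF)e-\hat u$, and $\|\ee^{(A+BF)t}\|\le\ee^{-bt}+\Phi(t)$. By
Lemma~\ref{lem:amp}(b),
\[
\Gamma_m(\hat A)\le\frac1b+E
\le\frac{\pi k}{2(1-\varepsilon)^2\log k}+k^{1-\varepsilon+o(1)} .
\]

\emph{Step 2: a single-input system with many imaginary eigenvalues.} We now
couple damped modes to the subsystem of Lemma~\ref{lem:amp}, so that the loop
undoes their damping. Put $T=\pi k/(1-\varepsilon)$, and make one of two choices:
\[
\begin{array}{llll}
\text{(I)}&\Lambda=(1-\varepsilon)\log k,&\eta=k^{-\varepsilon},&
bT=(1-4\varepsilon)\log k;\\[2pt]
\text{(II)}&\Lambda=2(1-\varepsilon)\log k,&\eta=k^{-1/2},&
bT=(\frac32-5\varepsilon)\log k.
\end{array}
\]
Let $N\in\{\lfloor k\rfloor,\lceil k\rceil\}$ and $\omega_j=\pi(2j-N-1)/T$ for
$1\le j\le N$. Then $|\omega_j|\le1-\varepsilon$. Define
\[
D=\diag(\ii\omega_j-b),\qquad d=\frac\eta{\sqrt N}(1,\dots,1)^\top,\qquad
G_{lj}=\frac1{b+\ii(\omega_l-\omega_j)} .
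\]
We have $v^*Gv=\int_0^\infty\ee^{-bt}|\sum_jv_j\ee^{\ii\omega_jt}|^2dt$, and the
exponentials are orthogonal on every interval of length $T$. Summing over
consecutive such intervals gives
\begin{equation}\label{eq:G}
\frac{T}{\ee^{bT}-1}\,I\prec G\preceq\frac{T\ee^{bT}}{\ee^{bT}-1}\,I .
\end{equation}
Define the row vector $c$ by the $N$ equations
\begin{equation}\label{eq:c}
c\,(\ii\omega_lI-D)^{-1}d=\theta(\ii\omega_l),\qquad1\le l\le N .
\end{equation}
Their matrix is $\eta N^{-1/2}G$. By \eqref{eq:G}, Lemma~\ref{lem:amp}(a), and
$N\le T$, both choices give
\[
\|c\|\le\eta^{-1}\ee^{bT-(1-\varepsilon)\Lambda}\le k^{-\varepsilon}.
\]
Since $\theta$ is real and the solution of \eqref{eq:c} is unique,
$c_{N+1-j}=\bar c_j$. Thus $D$, $d$, and $c$ are real in an orthonormal basis of
the real space $\{z:z_{N+1-j}=\bar z_j\}$. In that basis, put
\[
A_N=\begin{bmatrix}U-pq^\top&pc\\dq^\top&D\end{bmatrix},\qquad
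B_N=\begin{bmatrix}p\\0\end{bmatrix},\qquad
F_N=\begin{bmatrix}q^\top+f^\top&-c\end{bmatrix}.
\]
The diagonal blocks $U-pq^\top=(I-pp^\top)U$ and $D$ have norm at most one.
Hence $\|A_N\|\le1+k^{-\varepsilon}$.

Each $s=\ii\omega_l$ is an eigenvalue of $A_N$. To see this, let
$\xi=(sI-U)^{-1}p\ne0$ and $z=(q^\top\xi)(sI-D)^{-1}d$. The second block of
$A_N(\xi,z)$ equals $sz$. By \eqref{eq:c} and Lemma~\ref{lem:amp}(a), the first
block equals
\[
U\xi-(1-\theta(s))(q^\top\xi)\,p=U\xi+p=s\xi .
\]
The feedback $F_N$ opens the loop again:
\begin{equation}\label{eq:cascade}
A_N+B_NF_N=\begin{bmatrix}U+pf^\top&0\\dq^\top&D\end{bmatrix}.
\end{equation}

\emph{Step 3: the ROM and its error.} Write $\hat n=N_1+\dots+N_m$ with
$N_r\in\{\lfloor k\rfloor,\lceil k\rceil\}$. Let $A,B,F$ be the direct sums of
the corresponding matrices from Step~2. The eigenvectors found there span the
complexification of a real $A$-invariant subspace of dimension $\hat n$. Let the
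columns of $\Theta$ be an orthonormal basis of this subspace, and put
$\hat A=\Theta^\top A\Theta$. Then $A\Theta=\Theta\hat A$ and
$\hat A/(1+k^{-\varepsilon})\in\mathcal C_{\rm im}$. By \eqref{eq:scale}, it
suffices to bound the errors for $\hat A$.

With $e=x-\Theta\hat x$, $u=Fe$, and $A_c=A+BF$, we have
$\dot e=A_ce-\Theta\hat u$. Let $v$ be a unit vector, with component $v_r$ in the
$D$-block of the $r$th summand. Formula \eqref{eq:cascade} and Minkowski's
inequality give
\[
\|v^\top\ee^{A_ct}\|\le\ee^{-bt}+\Phi(t)+\int_0^tg(t-s)\Phi(s)\,ds,\qquad
g(t)^2:=\sum_{r=1}^m|v_r^\top\ee^{D_rt}d_r|^2 .
\]
The upper bound in \eqref{eq:G} shows that
$\int_0^\infty\ee^{bt}g^2\,dt\le4\eta^2$ for large $k$, since
$T/N_r\to\pi/(1-\varepsilon)<4$. By the Cauchy--Schwarz inequality,
$\int_0^\infty g\,dt\le2\eta b^{-1/2}$. Young's convolution inequality and
\eqref{eq:E} now yield
\begin{align}
\Big(\int_0^\infty\ee^{bt}\|v^\top\ee^{A_ct}\|^2dt\Big)^{1/2}
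&\le b^{-1/2}+E(1+2\eta),\label{eq:L2}\\
\int_0^\infty\|v^\top\ee^{A_ct}\|\,dt&\le b^{-1}+E(1+2\eta b^{-1/2}).
\label{eq:L1}
\end{align}
Neither bound depends on $m$.

\emph{Step 4: the upper bounds in \eqref{eq:main1} and \eqref{eq:main3}.} Make
choice (I), and let
\[
X=b^{-1}\int_0^\infty\ee^{bt}\ee^{A_ct}\ee^{A_c^\top t}\,dt .
\]
Then $X\succ0$ and $A_cX+XA_c^\top+bX+b^{-1}I=0$. Hence
$\mathcal V=e^\top X^{-1}e$ satisfies
\[
\dot{\mathcal V}=-b\mathcal V-b^{-1}\|X^{-1}e\|^2-2e^\top X^{-1}\Theta\hat u
\le-b\mathcal V+b\|\hat u\|^2 .
\]
It is therefore an SF with gain $\|X\|^{1/2}$. By \eqref{eq:L2},
\[
\|X\|^{1/2}\le b^{-1}+3Eb^{-1/2}
=\frac{\pi k}{(1-\varepsilon)(1-4\varepsilon)\log k}+k^{1-\varepsilon/2+o(1)} .
\]
Since $\mathcal C_{\rm im}\subset\mathcal C_{\rm tr}$, this proves
\eqref{eq:main1}. With choice (II), we have $\eta b^{-1/2}=o(1)$, and
\eqref{eq:L1} gives
\[
\Gamma_m(\hat A)\le
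\frac{\pi k}{(1-\varepsilon)(\frac32-5\varepsilon)\log k}
+k^{1-\varepsilon+o(1)} .
\]
This proves \eqref{eq:main3}.
\end{proof}

\begin{remark}
The algorithm of \cite{SNL25} asks for a Hurwitz $\hat A$. Replacing $\hat A$ by
$\hat A-aI$ with $a>0$ preserves \eqref{eq:M}. The ROMs in $\mathcal C_{\rm im}$
that attain \eqref{eq:main1} can thus be made Hurwitz without increasing $\Gsf_m$.
By Theorem~\ref{thm:sf}, such damping cannot improve the constant $\pi$ as long
as $a=o(\Omega\log k/k)$.
\end{remark}

\subsection{Limitations}
We have not determined the sharp constant for causal interfaces on
$\mathcal C_{\rm im}$. Statements \eqref{eq:main2} and \eqref{eq:main3} only
place it between $\pi/2$ and $2\pi/3$.

The upper bounds are asymptotic and concern the most favorable original system.
For a prescribed system, only the lower bounds apply. The upper bound in
\eqref{eq:main1} also verifies \eqref{eq:diss} directly, and does not use the
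formula for $\rho$ given in \cite{SNL25}.

Finally, Theorem~\ref{thm:causal} assumes a linear original system and no
constraint on the ROM's state. Remark~\ref{rem:nonlinear} removes both
assumptions for quadratic SFs valid near the origin. It does not cover SFs with
an additive offset on compact sets, as used in \cite{SSJL25}.

\subsection{Discussions}
\noindent\textbf{Origin of the logarithm.} To follow a fully actuated ROM within
error $\gamma$, the interface must contract $\hat n$ directions at a rate of
about $1/\gamma$ each. By Lemma~\ref{lem:trace}, each input supplies a total rate
of about $(\Omega/\pi)\log\cond Y$. In the relevant regime, a quadratic SF limits
$\cond Y$ to about $\Omega\gamma$, while a causal interface limits it only to
about $(\Omega\gamma)^2$. This accounts for the factor of two between
\eqref{eq:main1} and \eqref{eq:main2}.

\noindent\textbf{Conditioning of certificates.} The matrix inequality solved from
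data in \cite{SNL25} amounts to
$(A+BF)P^{-1}+P^{-1}(A+BF)^\top\preceq-\hat\kappa P^{-1}$. The terms containing
$F$ vanish on $\ker B^\top$. Lemma~\ref{lem:trace} with $S=A+\frac{\hat\kappa}2I$
therefore shows that every solution satisfies
\[
\cond P\ge\frac1{4\ee^2}
\exp\Big(\frac{\pi\,(2\tr A+n\hat\kappa)}{m\,(2\|A\|+\hat\kappa)}\Big).
\]
The constant $\pi$ in the lemma cannot be increased. This follows from
Lemma~\ref{lem:amp}(b) and \eqref{eq:W}, with $S=U_+$, $Y=W$, and
$\Lambda\to\infty$.

\section{Set of benchmarks}\label{sec:bench}
The following examples are analytic and hold at finite order.

\subsection{Leaky integrators}
The ROMs whose matrices are reported in \cite{SNL25} all have $\hat A=-aI$. If
$\hat n>m$, Theorem~\ref{thm:sf} with $\Omega\to0$ gives $\Gsf_m(-aI)\ge1/a$.
Equality holds, as $X=a^{-2}I$ and $\kappa=a$ show. The ROM itself never leaves
the ball of radius $1/a$ when started at zero with $\|\hat u\|_\infty\le1$. The
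best certificate thus says no more than leaving the original system at rest. At
the value $a=10^{-4}$ of the spacecraft benchmark, a single surplus actuator
already forces a gain of $10^4$.

\subsection{One oscillator}
Let $m=1$ and $\hat A=\big[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\big]$.
For $\delta>0$, take $\kappa=1/\delta$ and
$X=\big[\begin{smallmatrix}\delta^2&\delta\\\delta&1+\delta\end{smallmatrix}\big]$.
Then $M_{11}=0$, so $\nu_+(M)\le1$, and $\|X\|\to1$ as $\delta\to0$. Hence
$\Gsf_1(\Omega\hat A)=1/\Omega$, and Theorem~\ref{thm:sf} is exact for $k=2$ and
$a=0$.

\subsection{A bank of lossless oscillators}
Let $\hat n>m$, and let $\hat A$ be skew-symmetric with $\|\hat A\|\le\Omega$. We
show that
\[
\Gsf_m(\hat A)\ge j/\Omega,\qquad j:=\lceil k\rceil-1 .
\]
Since $jm+1\le\hat n$, some $m+1$ eigenvalues lie within $\Omega/j$ of a point
$\ii\omega$. Let $(X,\kappa,\gamma)$ satisfy Theorem~\ref{thm:inertia}(ii), and
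put $P=X^{-1}$. The complex span of the corresponding orthonormal eigenvectors
contains a unit vector $v$ with $v^*PMPv\le0$. Therefore
\[
\frac{2\|Pv\|}\gamma\le\kappa v^*Pv+\frac{\|Pv\|^2}\kappa
\le-2\re\big(v^*P(\hat A-\ii\omega I)v\big)\le\frac{2\Omega\|Pv\|}j,
\]
which proves the claim.

This linear order is attained. Take $m=1$ and equally spaced frequencies from
$-\Omega$ to $\Omega$, so that \eqref{eq:G} holds with $T=\pi(\hat n-1)/\Omega$.
Put $b=\kappa=1.6/T$ and $X=\kappa^{-2}\big(T^{-1}(\ee^{\kappa T}-1)G-I\big)$,
which is real in the basis used in Step~2 above. Then $M$ has rank one, and
$0\prec X\preceq\kappa^{-2}(\ee^{\kappa T}-1)I$. Consequently,
\[
\hat n-1\le\Omega\,\Gsf_1(\hat A)\le3.91\,(\hat n-1).
\]
The ROM that attains \eqref{eq:main1} for $m=1$ also has equally spaced imaginary
eigenvalues, filling almost the same band. Its logarithmic advantage thus comes
from its nonorthogonal eigenvectors.

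\section{Conclusion}\label{sec:conc}
A fully actuated ROM with more states than the original system has inputs incurs
a certified error that no additional data, states, or control effort can remove.
For normalized ROMs with zero trace and $\|\hat A\|\le\Omega$, we found the
best-case error over linear systems as $k=\hat n/m\to\infty$. It is
asymptotically $\pi k/(\Omega\log k)$ for quadratic SFs, and half of that for
causal interfaces. The sharp constant for causal interfaces and purely imaginary
spectrum remains open.

\end{document}
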